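# Finding the Number of Clusters at Optimal Separation Without Knowing Weights or Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering algorithms with provable guarantees usually take the number of clusters $k$, or a bound on the smallest cluster weight $w$, as an input. Bhattacharyya, Kannan and Kumar showed that $k$ can be computed from the data if no cluster has a tight sub-cluster, but they need the means to be separated by a high power of $1/w$ standard deviations. We determine the correct power. Under the weak form of their condition, separation of order $w^{-3/2}$ is necessary and sufficient. Under the directional form, separation of order $w^{-1}$ is sufficient, and it is necessary up to a factor $\log^{3/2}(1/w)$. Both upper bounds are attained by a deterministic polynomial time algorithm that knows neither $w$ nor the cluster variances. The lower bounds hold for all algorithms, even those that are given $w$. The same algorithm finds the number of components of an arbitrary log-concave mixture in $\mathbb R^d$ at separation $O(w^{-1/2})$ from $\tilde O(d/w)$ samples.

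## I. Introduction

Consider $n$ points $x_1,\dots,x_n\in\mathbb R^d$ with an unknown partition into clusters $C_1,\dots,C_k$. Cluster $C_i$ holds a fraction $w_i$ of the points, has mean $\mu_i$, and has largest directional standard deviation $\sigma_i$. Put $w=\min_i w_i$. The partition is *$\Gamma$-separated* if
$$\|\mu_i-\mu_j\|>\Gamma(\sigma_i+\sigma_j)\qquad\text{for all } i\ne j. \tag{1}$$
This requirement is local: two tight clusters may be close even when a third is very wide. We call the separation *global* if (1) holds with every $\sigma_i$ replaced by $\max_l\sigma_l$. We study two problems.

**P1).** Find $k$ in polynomial time, with no knowledge of $w$ or of the $\sigma_i$.

**P2).** Determine the smallest $\Gamma$, as a function of $w$, for which this is possible.

### A. Tuning parameter free clustering

Spectral clustering algorithms [4]–[6] assume that $k$ is known. In practice $k$ is often read from the curve of clustering costs, using an elbow rule or the gap statistic [7], [8]. The ratio of consecutive $k$-means costs also serves as a measure of clusterability [9]. However, a single wide cluster can dominate these costs and hide the division between two tight clusters. Polynomial time algorithms for P1) under deterministic assumptions were given in [1]. The separation was greatly reduced in [2], under a different shape assumption and with a lower bound on $w$ as an input.

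### B. Contribution of this article

We propose certified backward elimination (CBE) and prove one recovery theorem for it (Theorem 1). Its consequences and the corresponding lower bounds are listed below. NTSC stands for the "no tight sub-cluster" condition of [1], recalled in Section II.

| Clusters | $\Gamma$ sufficient for CBE | $\Gamma$ at which $k$ can be ambiguous |
|---|---|---|
| Weak NTSC | $O(w^{-3/2})$ | $\Omega(w^{-3/2})$ |
| NTSC | $O(w^{-1})$ | $\Omega(w^{-1}\log^{-3/2}(1/w))$ |
| Log-concave samples | $O(w^{-1/2})$ | not addressed |

The upper bounds need only local separation. The lower bounds hold even with global separation and known $w$. To our knowledge, neither of the two optimal exponents was known before.

### C. Notations used

A *part* is a nonzero weight vector $\omega\in[0,1]^n$, and its *mass* is $|\omega|=\frac1n\sum_j\omega_j$. Subsets of the data are identified with their indicator vectors, so $|C_i|=w_i$. The weighted mean is $\mu(\omega)$. The weighted standard deviation along a unit vector $v$ is $\sigma_v(\omega)$, and $\sigma(\omega)=\max_v\sigma_v(\omega)$. The *residual* of $\omega$ about a point $z$ is
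$$s(\omega,z)=\max_{\|v\|=1}\Big(\frac{\sum_j\omega_j\langle x_j-z,v\rangle^2}{\sum_j\omega_j}\Big)^{1/2}.$$
It is at least each of $\sigma(\omega)$ and $\|\mu(\omega)-z\|$, and at most their sum.

A *family* is a nonempty list of parts whose sum is at most $1$ in every coordinate. Separation of a family is defined by (1). We put $D_i=\min_{j\neq i}\|\mu_i-\mu_j\|$. The letter $K$ denotes absolute constants. Ties in Voronoi cells are broken arbitrarily.

Two elementary facts are used throughout. If $\omega'\le\omega$, then
$$s(\omega',z)\le s(\omega,z)\sqrt{|\omega|/|\omega'|},\qquad \sigma_v(\omega')\le\sigma_v(\omega)\sqrt{|\omega|/|\omega'|}. \tag{2}$$
If $\Pi$ is an orthogonal projection of rank at most $r$ and $\ell>0$, Markov's inequality shows that
$$\text{the fraction of }\omega\text{ with }\|\Pi(x-z)\|\ge\ell\text{ is at most } r\,s(\omega,z)^2/\ell^2. \tag{3}$$

### D. Organization of this article

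Section II reviews the model and earlier guarantees. Section III describes CBE. Section IV contains its analysis and the lower bounds. Section V treats log-concave mixtures.

## II. Finding $k$: Prior Art

### A. Qualifiers for a cluster

Separation alone does not determine $k$. The partition with one cluster satisfies (1), and so does the partition of distinct points into singletons. A model must therefore restrict the shape of a cluster and set a floor on the sizes under consideration.

**Definition 1** ([1], in the terminology of the arXiv version). Fix $\kappa\in(0,1]$ and $m_0\geq 1$. A cluster $C$ satisfies *weak NTSC* if every $T\subseteq C$ with at least $m_0$ points has
$$\sigma(T)\ge\kappa\frac{|T|}{|C|}\sigma(C).$$
It satisfies *NTSC* if this holds with $\sigma_v$ in place of $\sigma$ for every unit vector $v$.

In [1], $\kappa$ is a numerical constant and $m_0$ is about $\sqrt n$. Both are conventions of the model and do not depend on the unknown partition. We will work with a more general condition.

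**Definition 2.** Fix $\alpha_0,\theta\in(0,1]$ and a nonincreasing function $\gamma$ on $(0,1]$ with $\gamma(\alpha)\ge1/(\theta\sqrt\alpha)$. A cluster $C$ is *indivisible* if the following holds for every $\alpha\ge\alpha_0$. Every $\gamma(\alpha)$-separated family supported on $C$, with all masses at least $\alpha$ and total mass at least $|C|/2$, has a member $\omega$ with $\sigma(\omega)\ge\theta\sigma(C)$.

In words, half of an indivisible cluster cannot be covered by separated pieces that are all much tighter than the cluster.

### B. Existing guarantees

Given a lower bound on $w$, the algorithm of [1] finds $k$ under weak NTSC and local separation. Without that input, [1] assumes NTSC and global separation. Both results require $\Gamma$ to be a high power of $1/w$.

Diakonikolas, Kane, Lee and Pittas [2] take a number $\alpha\le w$ as input and assume local separation of order $\alpha^{-1/2}$. In general they return a refinement of the true partition, which does not reveal $k$. They obtain the partition itself when subsets of mass about $\alpha$ retain a constant fraction of the standard deviation of their cluster. This covers log-concave components that are well conditioned and of sufficiently high dimension.

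The input $\alpha$ cannot simply be set conservatively, because the required separation grows as $\alpha$ decreases. Trying every $\alpha$ is also insufficient unless the answers from wrong guesses can be rejected. The main step of our analysis is a rejection test that is valid for every guess.

## III. Certified Backward Elimination

For each guess $\alpha$, CBE starts with too many centres and deletes them one at a time. Put
$$G(\alpha)=50\,\gamma(\alpha/4)\ \ge\ \frac{100}{\theta\sqrt\alpha}.$$

*Initial centres.* For a subset $Y$ of the data and $\beta\in(0,1]$, Lemma 1 below constructs a list $\mathcal L(Y,\beta)$ of candidate means. A candidate $y$ is scored by
$$R_\alpha(y)^2=\min_{|\omega|=\alpha}\ \max_{\operatorname{rank}\Pi\le\lceil2/\alpha\rceil}\ \frac{\sum_j\omega_j\|\Pi(x_j-y)\|^2}{\sum_j\omega_j}.$$

*Residual ratios.* Let $y_1,\dots,y_N$ be distinct centres, with $N\ge2$. Let $V_a$ be the set of data points in the Voronoi cell of $y_a$, and put $\rho_a=\min_{b\ne a}\|y_a-y_b\|$. Define
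$$t_a=\min\Big\{\frac{s(\omega,z)}{\rho_a}:\ z\in\mathcal L(V_a,\tfrac12),\ \|z-y_a\|\le\frac{\rho_a}{4},\ \omega\le V_a,\ |\omega|=\tfrac34|V_a|\Big\},$$
and let $(\omega_a,z_a)$ be a minimizer. If $|V_a|<2\alpha/3$, or if no $z$ is eligible, set $t_a=\infty$ and $z_a=y_a$. In all cases
$$\|z_a-z_b\|\ge\tfrac12\|y_a-y_b\|\ge\tfrac14(\rho_a+\rho_b)>0\qquad(a\neq b). \tag{4}$$

*Certificates.* Put $\tau_a=\min_{b\ne a}\|z_a-z_b\|/G(\alpha)$. We call $(\alpha;z_1,\dots,z_N)$ *certified* if there are parts $Q_1,\dots,Q_N$ with
$$\sum_aQ_a=\mathbf 1,\qquad |Q_a|\ge\alpha,\qquad s(Q_a,z_a)\le\tau_a. \tag{5}$$

**TABLE I: Certified backward elimination**

> **Input:** The points, and the model conventions $\alpha_0,\gamma$.
>
> Perform Steps 1 and 2 for every $\alpha\in\{1/n,2/n,\dots,1\}$ with $\alpha\ge4\alpha_0$.
>
> **Step 1:** Scan $\mathcal L(\{x_1,\dots,x_n\},\alpha)$ in nondecreasing order of $R_\alpha$. Keep $y$ unless a previously kept point is at distance at most $4R_\alpha(y)$ from it.
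>
> **Step 2:** While at least two centres remain, compute all $t_a$ and $z_a$, record $(\alpha;z_1,\dots,z_N)$ if it is certified, and delete a centre with the largest $t_a$.
>
> **Output:** If nothing was recorded, return one cluster. Otherwise choose a record with the largest $N$ and, among those, the largest $\alpha$. Return $\hat k=N$ and the Voronoi cells $\hat C_a$ of $z_1,\dots,z_N$.

**Remark 1.** A centre that is alone in its cluster has a small ratio. If several centres share a cluster, at least one has a large ratio. Merged clusters can also have small ratios, which is why the output is the finest certified record.

**Remark 2.** The ratio $t_a$ ignores a quarter of a cell, whereas (5) accounts for every point. This difference matters. A test that discards a fixed fraction of each cell could discard most of a light cluster and count its remote tails as new clusters.

**Remark 3.** The list $\mathcal L$ is the subspace filter of [3], run without its stopping rule. Step 1 and the pruning of Voronoi centres are adapted from [2]. Selecting a model order from a scale-free residual ratio after completing a greedy path is used for sparse regression in [10]. The new ingredients are Definition 2, the certificate (5), and the proof that no guess $\alpha$ can certify too many clusters.

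### A. Computational complexity of CBE

The score $R_\alpha(y)^2$ minimizes a sum of leading eigenvalues of a matrix that is linear in $\omega$, so it is the value of a semidefinite program. The same is true of the squared residual in $t_a$ for each fixed $z$. The last condition in (5) is the linear matrix inequality
$$\sum_jQ_{a,j}(x_j-z_a)(x_j-z_a)^T\preceq\tau_a^2\Big(\sum_jQ_{a,j}\Big)I.$$
By Lemmas 1 and 2, CBE uses $O(n^4)$ eigendecompositions and semidefinite programs of polynomial size. We treat these two operations as exact polynomial time primitives.

## IV. Analysis of CBE

**Theorem 1.** *Let $C_1,\dots,C_k$ be a $\Gamma$-separated partition into indivisible clusters, with $w\ge4\alpha_0$ and $\Gamma\ge750\,\gamma(w/4)$. Then CBE returns $\hat k=k$. After relabelling,*
$$|\hat C_i\triangle C_i|\le\frac{14}{w\Gamma^2}\,w_i\qquad\text{for every } i.$$

The proof occupies Sections IV-A and IV-B. The hypothesis gives $\Gamma\ge15\,G(w)\ge1500/\sqrt w$.

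### A. Relevant results from [2] and [3]

We prove the versions of these results that we need.

**Lemma 1** (after [3]). *Given a set $Y$ of $q$ points and $\beta\in(0,1]$, one can compute a list $\mathcal L(Y,\beta)$ of at most $q^2$ points with the following property. For every $S\subseteq Y$ with $|S|\ge\beta|Y|$, some listed point is within $4\sigma(S)/\sqrt\beta$ of $\mu(S)$.*

*Proof.* Put $r=\lceil4/\beta\rceil$ and start from $\omega=Y$. In each round, let $\lambda_1\ge\lambda_2\ge\cdots$ and $v_1,v_2,\dots$ be the eigenvalues and eigenvectors of the covariance $\Sigma$ of $\omega$. Let $\Pi$ project onto $v_1,\dots,v_r$. If $r>d$, take $\Pi=I$ and $\lambda_r=0$. Add $\mu(\omega)+\Pi(x_j-\mu(\omega))$ to the list for every $x_j\in Y$.

Stop if $\lambda_r=0$. Otherwise put
$$h_j=\sum_{l\le r}\langle x_j-\mu(\omega),v_l\rangle^2/\lambda_l,$$
and multiply $\omega_j$ by $1-h_j/h_{\max}$, where the maximum is over the support of $\omega$. Stop if $\omega=0$. The support shrinks in each round, so there are at most $q$ rounds.

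Fix $S$ and write $\sigma=\sigma(S)$. Let $\omega_S$ be the restriction of $\omega$ to $S$, and put $p=|\omega_S|/|S|$. Initially $p^2\ge|\omega|/|Y|$. While this invariant holds,
$$1\le|\omega|/|\omega_S|\le p/\beta .$$
Hence $p\ge\beta$, and $\delta=\mu(\omega_S)-\mu(\omega)$ satisfies $\delta\delta^T\preceq(p/\beta)\Sigma$. By (2), both $\sigma(\omega_S)$ and $\|\mu(\omega_S)-\mu(S)\|$ are at most $\sigma/\sqrt p$.

Suppose that $\lambda_r>4\sigma^2/p$. The mean of $h$ under $\omega$ is $r$, and its mean under $\omega_S$ is at most
$$\frac{r\sigma^2}{p\lambda_r}+\frac p\beta\le\frac r2.$$
With $\xi=r/h_{\max}\le1$, the update multiplies $|\omega|$ by $1-\xi$ and $p$ by at least $1-\xi/2$. The invariant persists, and $\omega$ stays nonzero.

Some round therefore satisfies both the invariant and $\lambda_r\le4\sigma^2/p$. In that round $\|(I-\Pi)\delta\|^2\le p\lambda_r/\beta\le4\sigma^2/\beta$, so
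$$\|(I-\Pi)(\mu(S)-\mu(\omega))\|\le3\sigma/\sqrt\beta .$$
Some $x_j\in S$ has $\|\Pi(x_j-\mu(S))\|^2\le r\sigma^2\le5\sigma^2/\beta$. Its listed point is within $\sqrt{14/\beta}\,\sigma$ of $\mu(S)$. ∎

Put $e_i=\sigma_i/\sqrt w$, and let $B_i$ be the closed ball of radius $28e_i$ about $\mu_i$. These balls are disjoint, and $28e_i\le D_i/20$. Call a set of centres *faithful* if it has at most $3/w$ members, lies in $\bigcup_iB_i$, and meets every $B_i$.

**Lemma 2** (after [2]). *Step 1 keeps at most $3/\alpha$ centres. For $\alpha=w$ they form a faithful set.*

*Proof.* Write $R=R_\alpha$ and $r=\lceil2/\alpha\rceil\le3/\alpha$. For every $y$ and every projection $\Pi$ of rank at most $r$, Markov's inequality gives
$$\big|\{x_j:\|\Pi(x_j-y)\|\le2R(y)\}\big|\ge3\alpha/4. \tag{6}$$
Two kept points $y,y'$ are more than $2R(y)+2R(y')$ apart. If there were $r+1$ of them, projecting onto the span of their differences would make their sets (6) disjoint. The total mass would then exceed $1$.

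Now let $\alpha=w$. For every $y$ there is an $i$ with
$$\|y-\mu_i\|\le2R(y)+2e_i. \tag{7}$$
Otherwise, project onto the span of the $k\le r$ vectors $\mu_i-y$. A point of $C_i$ in the set (6) deviates from $\mu_i$ by more than $2e_i$ along $\mu_i-y$. By Chebyshev's inequality the set (6) has mass at most $\sum_iw_i\alpha/4=\alpha/4$, a contradiction.

Lemma 1 provides a listed point $\bar y_i$ within $4e_i$ of $\mu_i$. Uniform weights on $C_i$ show that $R(\bar y_i)^2\le r\sigma_i^2+16e_i^2\le25e_i^2$. Thus, once $\bar y_i$ has been scanned, some kept point is within $24e_i$ of $\mu_i$.

Finally, take a kept point $y$ and an index $i$ satisfying (7). If $y$ is scanned no later than $\bar y_i$, then $R(y)\le5e_i$. Otherwise
$$4R(y)<\|y-\mu_i\|+24e_i\le2R(y)+26e_i.$$
In either case $R(y)\le13e_i$, so (7) gives $y\in B_i$. ∎

### B. Sufficient conditions for finding $k$ using CBE

Theorem 1 follows from three statements.

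**E1).** If $k\ge2$, the run with $\alpha=w$ records a tuple with $k$ centres.

**E2).** No run records a tuple with more than $k$ centres.

**E3).** A record with $k$ centres and $\alpha\ge w$ gives the stated error bound.

We use two more lemmas.

**Lemma 3.** *Let $k\geq2$. Suppose that each centre is assigned to a cluster, that each cluster has a centre, and that the centres of $C_i$ lie within $D_i/20$ of $\mu_i$. Then any one cell belonging to another cluster contains at most a fraction $7/\Gamma^2$ of $C_i$.*

*Proof.* Let $y$ be a centre of $C_j$ with $j\ne i$, let $y'$ be a centre of $C_i$, and put $D=\|\mu_i-\mu_j\|$. Then $\|y-y'\|\ge0.9D$. A point at least as close to $y$ as to $y'$ deviates from $\mu_i$ by at least $0.45D-0.05D$ along $y-y'$. By (3), the fraction of such points in $C_i$ is at most $\sigma_i^2/(0.4D)^2\le7/\Gamma^2$. ∎

**Lemma 4.** *Let $C$ be indivisible and $\alpha\ge4\alpha_0$. Let $(\omega_a)$ be a family, with points $z_a$ and numbers $s_a\ge s(\omega_a,z_a)$ such that*
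$$\|z_a-z_b\|>3\gamma(\alpha/4)(s_a+s_b)\qquad(a\neq b).$$
*Suppose that each $\omega_a$ has mass at least $\alpha/2$, at least half of which lies in $C$. Suppose also that the total mass of the family in $C$ is at least $|C|/2$. Then $s_a\ge\theta\sigma(C)/\sqrt2$ for some $a$.*

*Proof.* The restriction $\omega_a'$ of $\omega_a$ to $C$ has mass at least $\alpha/4$. By (2), both $\sigma(\omega_a')$ and $\|\mu(\omega'_a)-z_a\|$ are at most $\sqrt2s_a$. Since $3g-\sqrt2\ge\sqrt2g$ for $g\ge1$, the restrictions are $\gamma(\alpha/4)$-separated. Apply Definition 2. ∎

**Proof of E1).** Consider a faithful set of centres in the run with $\alpha=w$, and write $G=G(w)$. By Lemma 3, each cell contains mass at most $7/\Gamma^2\le10^{-5}w$ from other clusters. Each cluster loses at most a fraction $21/(w\Gamma^2)\le10^{-5}$ to the cells of other clusters.

*Case 1: $y_a$ is the only centre in $B_i$.* The set $S=V_a\cap C_i$ has mass at least $0.99\max(w_i,|V_a|)$. By (2), $\sigma(S)$ and $\|\mu(S)-\mu_i\|$ are at most $1.01\sigma_i$. Lemma 1 gives $z\in\mathcal L(V_a,\frac12)$ with $\|z-\mu(S)\|\le5.8\sigma_i$.

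This point is eligible, because $\|z-y_a\|\le35e_i$ and $\rho_a\ge0.9D_i>0.9\Gamma\sigma_i$. Using uniform weights on $S$, we obtain
$$s(\omega_a,z_a)\le7\sigma_i,\qquad t_a\le8/\Gamma<1/G.$$
The restriction of $\omega_a$ to $C_i$ has at least half the mass of $\omega_a$ and at least half the mass of $C_i$. Comparing its mean with $z_a$ and with $\mu_i$ through (2) gives
$$\|z_a-\mu_i\|\le\sqrt2(7\sigma_i+\sigma_i)\le12\sigma_i. \tag{8}$$

*Case 2: $B_i$ contains at least two centres.* Suppose that all of them have $t_a\le1/G$. Their parts $\omega_a$ have mass at least $\alpha/2$, and each has mass at least $0.74|V_a|$ in $C_i$. Their total mass in $C_i$ is at least $0.74\cdot0.99\,w_i>w_i/2$.

By (4), Lemma 4 applies with $s_a=\rho_a/G$. One of these centres therefore has
$$\rho_a\ge G\theta\sigma_i/\sqrt2\ge70e_i.$$
This contradicts $0<\rho_a\le56e_i$. Hence some centre in $B_i$ has $t_a>1/G$.

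As long as more than $k$ centres remain, the two cases show that the deleted centre shares its ball with another centre. Faithfulness is preserved until each ball has exactly one centre.

At that stage take $Q_i=C_i$. By (8), $s(C_i,z_i)\le13\sigma_i$, whereas $\tau_i\ge0.9D_i/G\ge13.5\sigma_i$. Thus (5) holds. ∎

**Proof of E2).** Let $(\alpha;z_1,\dots,z_N)$ be certified, with $N\ge k$. We construct an injection $a\mapsto i(a)$ from centres to clusters, which proves that $N=k$.

Write $G=G(\alpha)$, $u_a=|Q_a|$ and $\varepsilon=10^{-4}$. Then
$$G^{-2}\le\varepsilon\alpha,\qquad\Gamma^{-2}\le\varepsilon w,\qquad k\Gamma^{-2}\le\varepsilon .$$
Let $\pi_{ia}$ be the mass of $Q_a$ in $C_i$. When $\pi_{ia}>0$, compare the mean of this restriction with $\mu_i$ and with $z_a$ through (2). This gives, in all cases,
$$\pi_{ia}\|\mu_i-z_a\|^2\le2(w_i\sigma_i^2+u_a\tau_a^2). \tag{9}$$
Since $k\alpha\le N\alpha\le1$,
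$$\sum_i\frac{\alpha(w_i+u_a)}2\le u_a=\sum_i\pi_{ia}.$$
We can therefore choose $i=i(a)$ with $\pi_{ia}\ge\alpha(w_i+u_a)/2$. By (9),
$$\|z_a-\mu_{i(a)}\|\le\frac{2\max(\sigma_{i(a)},\tau_a)}{\sqrt\alpha}. \tag{10}$$

Suppose that $i(b)=i(b')=i$ for some $b\ne b'$. Write $\mu=\mu_i$ and $\sigma=\sigma_i$. Then
$$G\max(\tau_b,\tau_{b'})\le\|z_b-z_{b'}\|\le4\max(\sigma,\tau_b,\tau_{b'})/\sqrt\alpha .$$
This forces $0<\tau_b,\tau_{b'}<\sigma$, so $z_b$ and $z_{b'}$ are within $2\sigma/\sqrt\alpha$ of $\mu$. Every index $a$ differs from one of $b,b'$. Consequently,
$$G\tau_a\le\|z_a-\mu\|+2\sigma/\sqrt\alpha\qquad\text{for all }a. \tag{11}$$

We next show that most of $C_i$ is covered by parts to which Lemma 4 applies. Let $\Pi$ project onto the span of the vectors $\mu_j-\mu$. Put $D=D_i$ and
$$A(\ell)=\{x:\|\Pi(x-\mu)\|<\ell\}.$$
Call $a$ *wide* if $\tau_a>\sigma$. An index that is not wide is *inner* if $z_a\in A(D/4)$, and *outer* otherwise. If $k=1$, regard every index that is not wide as inner. The conclusions below about inner and outer parts are then trivial.

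*Inner parts.* A point of $C_j$ in $A(D/2)$, with $j\ne i$, deviates from $\mu_j$ by at least $\|\mu_j-\mu\|/2$ along $\mu_j-\mu$. The other clusters therefore have total mass at most $4\Gamma^{-2}\le4\varepsilon w$ in $A(D/2)$. By (3), an inner part has at most a fraction $16k\sigma^2/D^2\le16\varepsilon$ outside $A(D/2)$.

Let $U$ be the total mass of the inner parts, and let $F$ be their total mass outside $C_i$. We have shown that $F\le16\varepsilon U+4\varepsilon w$. Since also $U\le w_i+F$,
$$U\le2w_i,\qquad F\le36\varepsilon w_i .$$
Call an inner part *pure* if at least half of its mass lies in $C_i$. The other inner parts have total mass at most $F$ in $C_i$.

We also have $\alpha\le2w_i$. This is clear if $\alpha\le w$. Otherwise $\|z_b-\mu\|\le2\sigma/\sqrt w<D/4$, so $b$ is inner and $\alpha\le U$.

*Outer parts.* By (3), $C_i$ has mass at most $64\varepsilon w_i$ outside $A(D/8)$. For an outer part, apply (3) in the single direction $\Pi(z_a-\mu)$. Its fraction inside $A(D/8)$ is at most $64\sigma^2/D^2\le64\varepsilon w$. Hence all outer parts together have mass at most $128\varepsilon w_i$ in $C_i$.

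*Wide parts.* For these, (11) gives $\|z_a-\mu\|\ge G\tau_a/2$. By (9), $\pi_{ia}\le8(w_i+u_a)/G^2$. Their total mass in $C_i$ is at most
$$8\varepsilon\alpha(Nw_i+1)\le8\varepsilon(w_i+\alpha)\le24\varepsilon w_i .$$

The pure parts thus have mass at least $(1-188\varepsilon)w_i>w_i/2$ in $C_i$. Any two centres satisfy $\|z_a-z_{a'}\|\ge G(\tau_a+\tau_{a'})/2$, so Lemma 4 applies to the pure parts with $s_a=\tau_a$. It gives a pure part with $\tau_a\ge\theta\sigma/\sqrt2$, and hence
$$G\tau_a\ge70\sigma/\sqrt\alpha.$$
For this part, $\pi_{ia}\ge\alpha/2$ and $\tau_a\le\sigma$. Now (9) gives $\|z_a-\mu\|\le\sqrt8\,\sigma/\sqrt\alpha$, and (11) gives $G\tau_a\le5\sigma/\sqrt\alpha$. Since $\sigma>0$, this is a contradiction. The map $a\mapsto i(a)$ is injective. ∎

**Proof of E3).** The map above is now a bijection, so relabel it as the identity. Since $\alpha\ge w$, (10) gives
$$\|z_i-\mu_i\|\le\max(D_i,G\tau_i)/50.$$
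For $i\ne j$, put $\Delta=\|\mu_i-\mu_j\|$ and $\Delta'=\|z_i-z_j\|$. Then $\Delta'\le\Delta+\max(\Delta,\Delta')/25$, so $\Delta'\le2\Delta$. It follows that $G\tau_i\le2D_i$ and $\|z_i-\mu_i\|\le D_i/25$.

By Lemma 3, $C_i$ loses mass at most $7kw_i/\Gamma^2$, and $\hat C_i$ gains mass at most $7/\Gamma^2$. The sum is at most $14w_i/(w\Gamma^2)$. This completes the proof of Theorem 1. ∎

### C. Guarantees under NTSC

**Theorem 2.** *Let the partition be $\Gamma$-separated, with at least $8m_0$ points in every cluster. With conventions depending only on $\kappa$, $m_0$ and $n$, CBE achieves the conclusion of Theorem 1 in each of the following cases.*

*(a) All clusters satisfy weak NTSC, and $\Gamma\ge K/(\kappa w^{3/2})$.*

*(b) All clusters satisfy NTSC, and $\Gamma\ge K/(\kappa w)$.*

*Proof.* Take $\alpha_0=2m_0/n$. It suffices to verify Definition 2 for a cluster $C$ with $\sigma=\sigma(C)>0$.

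We first extend Definition 1 to parts. Let $\omega\le C$ have mass at least $\alpha_0$, and put $T_u=\{j:\omega_j\ge u\}$. We have $\int_0^1|T_u|\,du=|\omega|$ and $\int_0^1\frac23u^{-1/3}du=1$. Hence some $u\in(0,1]$ has $|T_u|\ge\frac23u^{-1/3}|\omega|$. This set has at least $m_0$ points. Since $uT_u\le\omega$, (2) gives
$$\sigma(\omega)^2\ge\frac{u|T_u|}{|\omega|}\sigma(T_u)^2\ge\frac{\kappa^2u|T_u|^3}{|\omega||C|^2}\sigma^2\ge\Big(\frac\kappa2\,\frac{|\omega|}{|C|}\,\sigma\Big)^2. \tag{12}$$
Under NTSC, the same argument gives (12) for each $\sigma_v$.

*(a)* Take $\theta=\kappa/4$ and $\gamma(\alpha)=4/(\kappa\alpha^{3/2})$. Consider two parts of $C$ with masses at least $\alpha$. By (2), their means are at most $2\sigma/\sqrt\alpha$ apart. By (12), their standard deviations sum to at least $\kappa\alpha\sigma$. They cannot be $\gamma(\alpha)$-separated. A family as in Definition 2 therefore has just one member, and (12) shows that its standard deviation is at least $\kappa\sigma/4$.

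*(b)* Take $\theta=\kappa/16$ and $\gamma=\gamma(\alpha)=30/(\kappa\alpha)$. Consider a family as in Definition 2. It has $M\le1/\alpha$ members, with means $\nu_a$ and relative masses $p_a=|\omega_a|/|C|\ge\alpha$.

Let $s$ be a weighted median of their standard deviations. The index sets $\mathcal A=\{a:\sigma(\omega_a)\le s\}$ and $\mathcal B=\{a:\sigma(\omega_a)\ge s\}$ each have relative mass at least $1/4$. By (12), $s>0$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of $C$, and fix $j\le\min(M,d)$. Choose $j$ members of $\mathcal A$, or all of them if there are fewer. Their sum $\omega$ has relative mass at least $j\alpha/4$. The leading $j$-dimensional eigenspace contains a unit vector $v$ orthogonal to all differences of their means. For this vector, $\sigma_v(\omega)\le s$ and $\sigma_v(C)\ge\sqrt{\lambda_j}$. The directional form of (12) yields
$$\lambda_j\le\Big(\frac{8s}{\kappa\alpha j}\Big)^2 .$$

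The matrix $\sum_ap_a(\nu_a-\mu(C))(\nu_a-\mu(C))^T$ has rank at most $M$ and is dominated by the covariance of $C$. Taking its trace and using $\sum_j j^{-2}=\pi^2/6$ gives
$$\sum_ap_a\|\nu_a-\mu(C)\|^2\le\frac{106s^2}{(\kappa\alpha)^2}.$$
The members with $\|\nu_a-\mu(C)\|>\gamma s$ thus have relative mass at most $106/900<1/8$.

Any two means indexed by $\mathcal B$ are more than $2\gamma s$ apart, so at most one is within $\gamma s$ of $\mu(C)$. There must therefore be a single member of relative mass at least $1/8$. By (12), its standard deviation is at least $\kappa\sigma/16$. ∎

### D. Necessity of the separation

**Theorem 3.** *Let $\kappa\le1/5$, let $N$ be sufficiently large, and put $w=1/(N+1)$. For arbitrarily large $n$ there is a set of $n$ points with two partitions, into $2$ and $N+1$ clusters. Both have smallest weight $w$ and are globally $\Gamma$-separated. One can arrange either of the following, for every $m_0\ge\sqrt n$.*

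*(a) Both partitions satisfy weak NTSC, and $\Gamma=1/(K\kappa w^{3/2})$.*

*(b) Both partitions satisfy NTSC, and $\Gamma=1/(Kw\log^{3/2}(1/w))$.*

*Proof.* We construct a set $Y$ of $q$ points and a union $X$ of $N$ separated translates of $Y$, such that both $Y$ and $X$ satisfy the shape condition. We then add one more translate, sufficiently far away. Treating $X$ as one cluster or as $N$ clusters gives the two partitions, with $n=(N+1)q$. Throughout, $q$ is large.

*(a)* Let $f_0,\dots,f_N$ be orthonormal. Let $Y$ be an arithmetic progression along $f_0$ with standard deviation $s=4\kappa N^{-3/2}$, and put $X=\bigcup_{a=1}^N(f_a+Y)$. Then $\sigma(X)=N^{-1/2}$. The means of the translates are $\sqrt2$ apart, which gives the stated separation.

Any $t\ge2$ distinct integers have variance at least $(t^2-1)/12$. Hence any $t\geq2$ points of $Y$ have standard deviation at least $\frac{\sqrt3}2\frac tqs$, and $Y$ satisfies weak NTSC.

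Now let $T\subseteq X$ have $t\ge4$ points. If at least half of them lie in one translate, then (2) gives
$$\sigma(T)\ge\frac1{\sqrt2}\cdot\frac{\sqrt3}2\cdot\frac t{2q}\,s\ge\kappa\frac t{Nq}\,\sigma(X).$$
Otherwise, let $p_a<1/2$ be the share of $T$ in translate $a$. The covariance of $T$ in the coordinates $f_1,\dots,f_N$ has trace $1-\sum_a p_a^2\ge1/2$. Thus $\sigma(T)\ge(2N)^{-1/2}\ge\kappa\sigma(X)$.

*(b)* We use the relative Vapnik–Chervonenkis inequality [11], in the following form. With probability tending to one, $m$ independent draws from a law $P$ on $\mathbb R^d$ satisfy
$$P_m(H)\le1.1P(H)+Kd\log m/m\qquad\text{for every slab }H, \tag{13}$$
where $P_m$ is the empirical law.

Take $d=\lceil K\log N\rceil$, and draw $g_1,\dots,g_N$ from $\mathcal N(0,I_d)$. By Gaussian concentration and (13), we can fix an outcome with three properties:

- All pairwise distances are at least $\sqrt d$.
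- The empirical covariance is at most $1.1I$.
- Each slab of width $\ell$ contains at most a fraction $0.44\ell+\eta$ of the points, where $\eta=Kd\log N/N$.

Put $s=10\eta$. Let $\varphi_s$ be the density of $\mathcal N(0,s^2)$, and integrate the slab bound over the level sets of $\varphi_s$. This shows that every one-dimensional marginal of $\frac1N\sum_a\mathcal N(g_a,s^2I)$ has density at most $0.44+\eta\varphi_s(0)\le0.48$.

Let $Y$ consist of $q$ draws from $\mathcal N(0,s^2I)$ that satisfy (13) and have covariance at most $1.1s^2I$. Put $X=\bigcup_a(g_a+Y)$. Then $\sigma(Y)\le1.1s$ and $\sigma(X)\le1.1$.

Apply (13) to $Y$, and average it over the translates for $X$. For either $C=Y$ or $C=X$, a slab of width $\ell$ normal to $v$ contains at most a fraction
$$0.6\,\ell/\sigma_v(C)+Kd\log q/q$$
of $C$. For large $q$, the second term accounts for at most $\sqrt n/4$ points.

If $T\subseteq C$ has at least $\sqrt n$ points, three quarters of them lie in a slab of width $4\sigma_v(T)$. Therefore
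$$\tfrac34|T|\le2.4\,|C|\,\sigma_v(T)/\sigma_v(C)+\tfrac14|T|,$$
which implies NTSC with $\kappa=1/5$. Finally, the separation ratio of the translates is at least $\sqrt d/(2.2s)\ge N/(K\log^{3/2}N)$. ∎

**Remark 4.** The two partitions in Theorem 3 describe the same data. At these separations, no algorithm can return the correct $k$ for both, whatever its running time and even if it knows $w$. Under weak NTSC, polynomial running time, local separation and ignorance of $w$ together cost only a constant factor in $\Gamma$.

## V. Tuning Free Clustering of Log-Concave Mixtures

We now let the points be independent draws from a mixture of $k$ log-concave densities $P_1,\dots,P_k$. Let $\bar\mu_i$ be the mean of $P_i$, let $\bar\sigma_i^2$ be its largest covariance eigenvalue, and let $\bar w$ be the smallest mixing weight. Let $C_i$ consist of the points drawn from $P_i$. We run CBE with
$$\alpha_0=d\log^4n/n,\qquad\gamma(\alpha)=300/\sqrt\alpha,\qquad\theta=1/25 .$$
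The points are then its only input.

**Theorem 4.** *Suppose that $n\ge\max\{K,\ 8(d/\bar w)\log^4n\}$ and*
$$\|\bar\mu_i-\bar\mu_j\|\ge K(\bar\sigma_i+\bar\sigma_j)/\sqrt{\bar w}\qquad\text{for all }i\ne j.$$
*With probability at least $1-1/n$, CBE returns $\hat k=k$ and, after relabelling, $|\hat C_i\triangle C_i|\le10^{-5}|C_i|$ for every $i$.*

The proof uses the following known facts.

**Lemma 5.** *(a) [12], [13] Let $P$ be log-concave, and let $H$ be a closed convex set symmetric about a point. For $t\ge1$, its dilation $tH$ about that point satisfies $1-P(tH)\le(1-P(H))^{(t+1)/2}$.*

*(b) [14] A real log-concave variable $\xi$ with mean $0$ and variance $1$ has density at most $1$, and $\mathbb P(|\xi|>u)\le e^{1-u}$.*

*Proof of Theorem 4.* By Chernoff's bound, $w\ge\bar w/2\ge4\alpha_0$ except with probability $o(1/n)$. Condition on component labels with this property. Each $C_i$ then consists of $n_i\ge4d\log^4n$ independent draws from $P_i$.

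*Separation of the sample.* Centre and whiten each component. By Lemma 5(b), all sample points have squared norm at most $25d\log^2n$, except with probability $O(n^{-3})$. For $m$ independent vectors with squared norm at most $L$ and second moment at most $I$, the matrix Chernoff bound [15] states that the empirical second moment is at most $2I$ except with probability $d(e/4)^{m/L}$.

Apply this bound to the truncated points. Except with probability $o(1/n)$, we obtain $s(C_i,\bar\mu_i)\le\sqrt2\bar\sigma_i$ for all $i$. This controls both $\sigma_i$ and $\|\mu_i-\bar\mu_i\|$. For large $K$, the sample therefore has the separation required by Theorem 1.

*Uniform convergence.* For distinct points $\nu_1,\dots,\nu_M$, define
$$H_a=\{x:\ |\langle x-\nu_a,\nu_b-\nu_a\rangle|\le\|\nu_b-\nu_a\|^2/80\ \text{ for all }b\ne a\}.$$
Each $H_a$ is convex and symmetric about $\nu_a$, and the dilations $39H_a$ are pairwise disjoint.

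Whether a fixed point belongs to $\bigcup_{a\ge2}H_a$ depends on the signs of at most $2M^2$ quadratic polynomials in the $Md$ coordinates of the $\nu_a$. Any $m$ quadratics in $l$ variables have at most $(Km)^l$ sign patterns [16]. For $M\le n_i/(d\log^4n)$, the logarithm of the growth function of these unions is thus at most $KMd\log n\le Kn_i/\log^3n$.

Apply the Vapnik–Chervonenkis inequality [11], with a union bound over $M$ and $i$. Except with probability $o(1/n)$, the fraction of $C_i$ in every such union is within $0.01$ of its $P_i$-probability. The same holds for every slab.

*Indivisibility.* Take a family in $C_i$ as in Definition 2, with $M$ members, means $\nu_a$ and relative masses $p_a=|\omega_a|/|C_i|$. Then $M\le1/\alpha$ and $M\le n_i/(d\log^4n)$. Put $q_a=P_i(H_a)$, and order the members so that $q_1$ is largest.

Lemma 5(a) and the disjointness of the dilations give
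$$\sum_a\big(1-(1-q_a)^{20}\big)\le1 .$$
For $a\ge2$ the summand is at most $1/2$, so it is at least $20q_a(1-q_a)^{19}\ge10q_a$. Hence $\sum_{a\ge2}q_a\le0.1$, and at most a fraction $0.11$ of $C_i$ lies in $\bigcup_{a\ge2}H_a$.

By (3) and separation, the fraction of $\omega_a$ outside $H_a$ is at most $6400M/\gamma(\alpha)^2<0.1$. Thus $\sum_{a\ge2}p_a\le0.11/0.9<1/8$, and $p_1\ge3/8$.

Three quarters of $\omega_1$ lie in a slab of width $4\sigma(\omega_1)$ normal to the leading covariance eigenvector of $P_i$. This slab has $P_i$-probability at least $9/32-0.01>0.27$. By Lemma 5(b), $4\sigma(\omega_1)\ge0.27\,\bar\sigma_i$. Since $\sigma_i\le\sqrt2\bar\sigma_i$, we get $\sigma(\omega_1)\ge\sigma_i/25$.

Every $C_i$ is therefore indivisible, and Theorem 1 applies. ∎

**Remark 5.** Theorem 4 has the same order of separation as the log-concave result in [2]. It removes the known weight bound, the conditioning assumption and the lower bound on the dimension. We do not claim that $\bar w^{-1/2}$ is optimal for log-concave mixtures. Methods based on higher moments reach smaller global separations, using more samples and known parameter bounds [17], [18].

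## VI. Conclusion and Future Research

The number of clusters can be found in polynomial time, without knowing the weights or variances, at the optimal separation exponent for each of the two NTSC conditions. The exponent is $3/2$ under weak NTSC, where the bounds match up to a constant. It is $1$ under NTSC, where a factor $\log^{3/2}(1/w)$ remains between the bounds. The constants and running time of CBE have not been optimized, and we have not evaluated it numerically. It would be useful to close the logarithmic gap and to replace the semidefinite programs by faster tests.
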